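# Exact Generation by Message Passing: Unmasking Order and the Weisfeiler–Leman Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion and autoregressive models build a graph through decisions made by a graph neural network. Standard networks are bounded by the Weisfeiler–Leman (WL) hierarchy, and it has been unclear whether this restricts the distributions that such models can learn. We settle the question for generators that update one vertex pair per step. If the masking order may depend on the training graph, message passing generates every isomorphism-invariant distribution on graphs with $n\ge10$ vertices exactly, without node identifiers or random features. If the corruption is independent of the graph, the best worst-case excess training loss is $\Theta(n)$ nats at every WL level from $1$ to $cn$, for an absolute constant $c>0$. For standard masked diffusion, we exhibit a distribution on which the optimally trained denoiser at each of these levels produces a valid graph with probability at most $e^{-cn}$.

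## 1 Introduction

Discrete diffusion corrupts a training graph and teaches a network to undo the corruption [3, 19]. The usual networks cannot separate all non-isomorphic graphs. Message passing is bounded by color refinement [16, 22], and higher-order networks by the $k$-dimensional folklore WL test ($k$-FWL) [15]. This has motivated structural features and stronger backbones for generation [19, 20, 24], although local message passing is also used [17].

**Generation and classification.** A classifier must handle whichever graph it receives. A generator builds its own inputs, so it might produce a graph that it cannot recognize. This leaves a basic question: *which level of the WL hierarchy does a generator need in order to learn every graph distribution?*

**Contributions.** We formalize and answer this question for single-pair updates.

**(1) Exact generation (Section 3).** With a suitable graph-dependent masking order, the first level suffices. The masked pairs act as temporary vertex names, and the last masked pairs are chosen to have predictable values.

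**(2) A barrier for graph-independent noise (Section 4).** If the noise ignores the graph, no sublinear level suffices. The optimal worst-case loss is the same as for message passing, up to a constant factor.

**Table 1: Summary of results.**

| Corruption | Level | Worst case over distributions | Statement |
|---|---|---|---|
| Graph-dependent masking | $k=1$ | Exact samples, zero excess loss | Theorem 3.3 |
| Best graph-independent process | $1\le k\le cn$ | Excess loss $\Theta(n)$ | Theorem 4.3 |
| Uniform masking | $1\le k\le cn$ | Trained validity at most $e^{-cn}$ | Theorem 4.4 |
| Uniform masking | $k=1$ | Excess loss $O(n\log n)$ | Proposition 4.5 |

**Related Works.** The closest results are those of Silva et al. [18]. They show that GFlowNets with message-passing policies can represent distributions on trees, but fail for certain prescribed state graphs and rewards. Our positive result covers all graphs, and our negative result covers a linear number of WL levels. Wang et al. [20] relate the score of Gaussian graph diffusion to substructure counts. Zhao et al. [23] and Zhou et al. [24] study restrictions caused by equivariance. Node identifiers and random features remove the WL bound [1, 14], and we use neither.

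Learned generation orders have been used for graphs [13, 21]. Kim et al. [12] give evidence that some orders create computationally hard subproblems in masked diffusion. Our separation concerns expressivity and needs no complexity assumption. It uses parity gadgets in the style of Cai, Fürer and Immerman [5], built on expanding linear systems as in [2, 9].

## 2 Background and Preliminaries

Graphs are simple and unattributed, with vertex set $[n]$. Put $N=\binom n2$. A distribution is **invariant** if relabeling preserves it. Logarithms are natural.

A **state** $X$ assigns each pair a symbol in $\{0,1,*\}$: non-edge, edge, or masked. The masked pairs form its **mask graph**. Starting from a constant $c_0$, color refinement computes
$$c_{i+1}(u)=\big(c_i(u),\{\!\{(X(uw),c_i(w)):w\ne u\}\!\}\big).$$
The **color** of $u$ is the whole sequence $(c_i(u))_i$.

**Definition 2.1.** The **1-view** of a pair $e$ in $X$ consists of $X(e)$ and the unordered colors of its endpoints. For $k\ge2$, the **$k$-view** is its stable $k$-FWL color, up to the order of the endpoints.

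For fixed $n$, message passing with typed edges and global readout can compute any function of the 1-view, by the standard injective-aggregation construction [16, 22]. A $k$-view determines the 1-view, and also the multiset of all $k$-views in the state.

We use the following characterization [5, 10]. For $k\ge2$, two pairs have equal $k$-views exactly when Duplicator wins the bijective $(k+1)$-pebble game from a position matching their endpoints. In each round, Spoiler lifts a pair of pebbles, Duplicator gives a bijection, and Spoiler places the pebbles on a vertex and its image. Duplicator must maintain a partial isomorphism.

**Definition 2.2.** A **$k$-generator** is a Markov chain $X_T,X_{T-1},\dots,X_0$ on states, with any initial law. Step $t$ changes a single pair $e$ to a symbol $a\ne X_t(e)$, with a probability depending only on $t$, $a$, and the $k$-view of $e$ in $X_t$. With the remaining probability the step is idle.

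It is enough to specify view-determined probabilities on the states that occur. The same probabilities apply to any state with the same multiset of views, and all other states can idle.

**Definition 2.3.** A **corruption** assigns each graph $G$ a random sequence $X_0=G,X_1,\dots,X_T$ that changes at most one pair per step. It is a **masking** if it only writes $*$ and ends fully masked. It is **oblivious** if it executes a random list of instructions independent of $G$, each of which idles or overwrites a specified pair with a specified symbol. The endpoints of overwritten pairs are **touched**.

Oblivious corruptions include masking in uniform random order, and the single-pair versions of uniform noise, marginal noise, and edge deletion.

Let $\mathsf P$ be the law of the corrupted sequence when $G\sim\mu$, and let $\mathsf Q$ be the law of a generator's sequence. The generator's **gap** is $\mathrm{KL}(\mathsf P\|\mathsf Q)$. This is the usual training loss, the negative evidence lower bound, minus the entropy of $\mu$. Zero gap implies that the output has law $\mu$.

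## 3 Exact Generation with a Graph-Dependent Order

Throughout this section, $n\ge10$.

### 3.1 Building a Scaffold

We begin with a variant of the path partition of Gerencsér and Gyárfás [8]. The size of a path is its number of vertices.

**Lemma 3.1.** For every graph $G$, the set $[n]$ splits into two paths $L,S$ of the complete graph, with $1\le|S|<|L|$, such that $G$ has a constant value $z$ along $L$ and the value $1-z$ along $S$. Adding one joining pair turns $L\cup S$ into a tree consisting of a center and three legs of distinct positive lengths.

We call this tree the **scaffold**.

### 3.2 Producing the Reveal Order

The following **teacher** reveals $G$ from the fully masked state in $T=N+1$ steps.

1. (**Clock**): If $z=1$, begin with an idle step. If $z=0$, end with one.
2. (**Working Phase**): List the non-center vertices leg by leg, from the longest leg to the shortest, and along each leg from its tip inward. For each vertex in turn, reveal its masked non-scaffold pairs one at a time. Finally reveal the joining pair.
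3. (**Closing Phase**): Repeatedly reveal a uniformly random end pair of the masked part of $S$. When none remains, do the same for $L$.

All other choices, including the scaffold, are resolved using a uniformly random ordering of the vertices. The teacher's law therefore commutes with relabeling. We call its states **working** if they have at least $n-1$ masks, and **closing** otherwise.

Vertices $u,u'$ are **twins** if $X(uw)=X(u'w)$ for every other vertex $w$.

**Lemma 3.2.** Suppose $X$ has the mask graph of a working state, with arbitrary revealed values. Then vertices of equal color are twins. If $X,X'$ are two such states and pairs $e,e'$ have equal 1-views in them, some isomorphism $X\to X'$ maps $e$ to $e'$.

Thus message passing sees everything during the working phase. During the closing phase it may lose track of the graph, but the remaining values can be read from the mask and the clock.

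> **Theorem 3.3 (Exact generation).** There is a masking corruption with $N+1$ steps such that, for every invariant distribution $\mu$, some 1-generator has gap zero. This generator starts fully masked, never revises a pair, and has output law exactly $\mu$.

The corruption depends on the individual graph but not on $\mu$. The proofs are in Appendix B.

## 4 Limitations of Oblivious Corruption

We now assume that $n$ is sufficiently large. Our hard distributions hold a random *payload* and store its checksum in a *vault* that WL cannot read near the end of generation.

### 4.1 The Hard Distributions

Put $h=\lfloor n/400\rfloor$, $m=\lfloor h/120000\rfloor$, $\alpha=1/3000$, and $\varepsilon=1/1000$. Let $A\in\mathbb F_2^{2h\times h}$ have five ones in each row. Its column space has at least $2^h$ cosets, so we can choose vectors $b(s)$, for $s\in\mathbb F_2^h$, in distinct cosets.

For a graph $Y$ on $[2h]$ and $s\in\mathbb F_2^h$, define $G(Y,s)$ as follows. Types are used only in the analysis and are not given to the network.

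1. (**Payload**): Take a copy of $Y$, with a separate type for each vertex. Pairs within this copy are *payload pairs*.
2. (**Vault**): For each variable $j\in[h]$, take a type with vertices $(j,0),(j,1)$. For each equation $i\in[2h]$, take a type with the 16 vertices $(i,y)$, where $y\in\mathbb F_2^{\operatorname{supp}A_i}$ has sum $b(s)_i$. Join $(i,y)$ to $(j,y_j)$ for each $j\in\operatorname{supp}A_i$. The $320h$ pairs between an equation type and one of its variable types are *vault pairs*.
3. (**Frame**): The remaining $n-36h\ge0.91n$ vertices are *anchors*, each with its own type. A pair containing an anchor has a value $F$ depending only on its two types.

There are no other edges. Labeling the graph by $[n]$ induces a **typing** of $[n]$.

**Lemma 4.1.** We can choose $A$ and $F$ so that:

1. The sum of any $i\le\alpha h$ rows of $A$ has weight at least $i$.
2. Payload vertices have degree at least $0.6n$, and all others have degree at most $0.4n$.
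3. If a mask graph has maximum degree at most $\varepsilon n$, all labeled graphs $G(Y,s)$ completing the state have the same typing.
4. The typing and the values on vault pairs determine $s$.

In particular, a labeled copy of $G(Y,s)$ determines $Y$ and $s$.

**Lemma 4.2 (Hiding).** Let $k\le m$. Fix $Y,s,s'$ and a list of instructions touching a set $W$ of at most $2m$ vertices. Uniform labelings of $G(Y,s)$ and $G(Y,s')$ can be coupled so that, after every prefix of the list, the two states have the same multiset of $k$-views and the same $k$-view at each pair inside $W$.

For $i\le h$, let **block $i$** consist of the payload pairs $\{i,j\}$ with $j>h$. Let $r(Y)\in\mathbb F_2^h$ list the parities of the blocks. For $\sigma\in\mathbb F_2^h$, define $\mu_\sigma$ as the law of a uniformly labeled copy of
$$G\big(Y,\ r(Y)+\sigma\big),\qquad Y\text{ uniform}.$$
All $\mu_\sigma$ have the same expected edge density, so noise tuned to that density is the same for all of them.

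### 4.2 The Optimal Gap

An oblivious corruption is **nontrivial** if it touches at least $n/2$ vertices with probability at least $1/2$. Some such condition is needed because we allow any initial law.

> **Theorem 4.3.** There is a constant $c>0$ such that the following hold for all large $n$.
> 1. For every nontrivial oblivious corruption with $T\le e^{cn}$, there is a $\sigma$ such that every $k$-generator with $k\le cn$ has gap at least $cn$ on $\mu_\sigma$.
> 2. There is an oblivious masking with $N+1$ steps for which every invariant distribution has a 1-generator with gap at most $(n-2)\log2$.

### 4.3 Standard Masked Diffusion

Under **uniform masking**, the $N$ pairs are masked in uniform random order [3, 11]. The **trained level-$k$ model** starts fully masked and repeatedly picks a uniform masked pair. It draws the pair's value from the conditional law, under $\mathsf P$, of the true value given the $k$-view. Its value on views of probability zero is arbitrary.

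This model minimizes the gap among $k$-generators, by Gibbs' inequality applied to the pair and then to its value. If it conditioned on the whole state, it would be exact.

> **Theorem 4.4.** There is a constant $c>0$ such that, for all large $n$ and $1\le k\le cn$, the trained level-$k$ model for $\mu_0$ outputs a graph in the support of $\mu_0$ with probability at most $e^{-cn}$.

**Proposition 4.5.** Under uniform masking, every invariant distribution has a 1-generator with gap $O(n\log n)$.

So under uniform masking, raising the level from $1$ to $cn$ improves the worst-case gap by at most a logarithmic factor. The proofs are in Appendix C.

## 5 Conclusion

For single-pair generators, the corruption process decides whether WL expressivity is an obstacle. A graph-dependent order lets message passing learn every invariant distribution exactly. Graph-independent noise forces a linear worst-case gap at every sublinear level.

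# Appendix

## A Limitations and Future Directions

**Scope.** We do not treat attributes, continuous noise, or steps that update many pairs at once. The lower bounds do not apply to networks with node identifiers or random features.

**Efficiency.** Theorem 3.3 concerns expressivity and does not bound network size.

**Loss and output law.** Theorem 4.3 bounds the training loss for all weights. Theorem 4.4 concerns the samples of the loss minimizer. We do not exclude that weights with a large loss have an output law close to $\mu$.

**Uniform masking.** A factor $\log n$ remains between the two bounds for this particular corruption.

## B Proofs in Section 3

**Proof of Lemma 3.1.** We build a Hamiltonian path of the complete graph whose values are ones followed by zeros. Start with one vertex. Given such a path, let $v$ be the vertex where the ones end and the zeros begin, which may be an endpoint. Insert a new vertex $w$ immediately after $v$ if $G(vw)=1$, and immediately before $v$ otherwise. The pattern is preserved whatever the value of the other new pair.

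Suppose the final path has $a$ ones. Cut it after vertex number $i\in\{a,a+1\}$, choosing $i$ with $1\le i\le n-1$ and $i\ne n/2$. The first part has only ones and the second only zeros. Call the longer part $L$ and the shorter $S$.

Join an end of $S$ to the second or third vertex of $L$. The leg lengths are $(1,|L|-2,|S|)$ or $(2,|L|-3,|S|)$, respectively. Since $|L|\ge6$, the numbers $1,2,|L|-3,|L|-2$ are distinct. Hence one choice gives three distinct lengths. ∎

**Proof of Lemma 3.2.** If a vertex set is a union of color classes, then a vertex's color determines its number of mask-neighbors in the set and its mask-distance to the set. In particular, each round of deleting leaves from the mask graph deletes a union of color classes.

Suppose first that the mask graph is the scaffold. The center has a unique color, since only it has degree three. Delete leaves in rounds while retaining the center. A vertex's deletion round and distance to the center give the length of its leg and its position there. So all colors are distinct.

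Otherwise, let $v$ be the listed vertex whose pair is revealed next. Call the vertices before $v$ in the list *finished*, and let $K$ contain all other vertices. All pairs inside $K\setminus\{v\}$ are masked. The vertex $v$ has at least two mask-neighbors in $K$: its scaffold neighbor toward the center, and the other endpoint of the next revealed pair. So the mask graph on $K$ has minimum degree at least two.

The finished vertices form pendant paths attached to $K$. These are the completed legs and an initial part of the current leg. Their lengths are distinct, because longer legs are processed first. Deleting leaves removes exactly the finished vertices, so $K$ is a union of color classes. Deletion round and distance to $K$ then show that every finished vertex has a unique color.

Now let $u\ne u'$ have equal colors. Both lie in $K$, they agree on every finished vertex, and they have equally many revealed pairs inside $K$. Those revealed pairs form a star centered at $v$.

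- If the star has at least two leaves, then $v$ has a unique color, so $u,u'$ agree on $v$. Their other pairs inside $K$ are masked.
- If it has one leaf $w$, then $\{u,u'\}$ equals $\{v,w\}$ or is disjoint from it. In both cases their pairs to the rest of $K$ are masked.
- If it has no leaves, all pairs inside $K$ are masked.

Thus $u,u'$ are twins.

It follows that the symbol on a pair depends only on its endpoint colors, and it can be read from those colors. If $e,e'$ have equal views, then $X,X'$ have equal color histograms. Any color-preserving bijection is therefore an isomorphism, and we can choose one that maps $e$ to $e'$. ∎

**Proof of Theorem 3.3.** Run the teacher on a uniformly random graph. Let $K_t(X,X')$ be the conditional probability of $X_{t-1}=X'$ given $X_t=X$. Let $\mathsf U$ be the Markov chain with these kernels, started fully masked. By induction, $\mathsf U$ has the same marginal as the teacher at each time. In particular, it visits only teacher states and its output is uniform. Its law is invariant under relabeling.

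*Closing states.* Consider a closing state $X$ with $j$ masks at time $t\ge1$. The clock gives $z=1+j-t$. There are three cases.

- If the mask graph has two nontrivial paths, their lengths differ. The teacher reveals a uniform end pair of the shorter one, with value $1-z$.
- If it has one nontrivial path, the teacher reveals a uniform end pair of it, with value $z$.
- If $j=0$, the teacher idles.

Colors determine the lengths of these paths and positions within them. So $K_t$ is determined by 1-views at closing states. Moreover, $(t,X)$ determines the final graph.

*The corruption.* Corrupt $G$ according to $\mathsf U(\,\cdot\mid X_0=G)$. This is a masking and does not depend on $\mu$. For an invariant $\mu$, put
$$w(G)=2^N\mu(G),\qquad f_t(X)=\mathbb E_{\mathsf U}[w(X_0)\mid X_t=X].$$
The law $\mathsf P$ has density $w(X_0)$ with respect to $\mathsf U$. It is therefore Markov in the generating direction, with kernels
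$$K^\mu_t(X,X')=K_t(X,X')\,\frac{f_{t-1}(X')}{f_t(X)}$$
at states of positive probability.

*The kernels are determined by views.* At a closing state the final graph is already fixed, so the ratio is one and $K_t^\mu=K_t$. At working states, $K_t^\mu$ is invariant under isomorphism, so Lemma 3.2 shows that it is determined by 1-views. A view determines the number of masks, so no view occurs in both phases. Hence $\mathsf P$ is itself the law of a 1-generator. ∎

## C Proofs in Section 4

### C.1 Proofs in Section 4.1

**Proof of Lemma 4.1.** (1) Choose the row supports as independent uniform 5-subsets. For $1\le i\le\alpha h$, the probability that some $i$ rows fit inside $3i$ columns is at most
$$\binom{2h}{i}\binom h{3i}\Big(\frac{3i}h\Big)^{5i}\le\Big(\frac{18e^4i}{h}\Big)^i\le3^{-i}.$$
These probabilities sum to less than one. If $i$ rows cover at least $3i$ columns, then at least $2\cdot3i-5i=i$ columns are covered exactly once. This proves (1).

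(2) Choose the bits of $F$ independently, with mean $3/4$ for payload–anchor type pairs and $1/4$ otherwise. There are at most $0.09n$ non-anchors. Hoeffding's inequality therefore gives (2), for all $Y$ and $s$, with probability $1-o(1)$.

(3) We adapt the asymmetry argument of [6]. For distinct typings $\tau,\tau'$, call a pair a *conflict* if it contains an anchor under both and receives different frame values. It suffices to show that some vertex lies in more than $\varepsilon n$ conflicts, since one of them must be revealed.

By relabeling, fix $\tau$. Suppose $\tau'$ differs from it on a set $D$ of $j$ vertices. There are at most $n^{2j}$ such typings. At least $0.8n$ vertices are anchors under both.

Take $u\in D$ and a common anchor $w\ne u$. The two typings use the same bit of $F$ for $uw$ only if $\tau(w)=\tau'(u)$, which holds for at most one $w$. So at least $jn/3$ pairs meeting $D$ compare two different bits.

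Each bit is used by at most 16 pairs under each typing. We can thus greedily select at least $jn/200$ comparisons with disjoint bits. Each is independently a conflict with probability at least $3/8$. Except with probability $e^{-\Omega(jn)}$, at least $jn/800$ are conflicts, and then some vertex of $D$ lies in at least $n/800$ of them. Finally, $\sum_{j\ge1}n^{2j}e^{-\Omega(jn)}=o(1)$.

(4) A type-preserving isomorphism between two vaults shifts the variable vertices by some $x\in\mathbb F_2^h$. An equation vertex is determined by its type and neighbors, so it is shifted by $x$ too. Hence $b(s')=b(s)+Ax$, which forces $s'=s$. ∎

**Proof of Lemma 4.2.** We may assume $k\ge2$. Put $\delta=b(s)+b(s')$. For a set $I$ of rows, write $A_I$ for their sum.

For $J\subseteq[h]$ with $|J|\le\alpha h/2$, let $\mathcal I_J$ contain the sets $I$ with $|I|\le\alpha h$ and $\operatorname{supp}A_I\subseteq J$. By Lemma 4.1(1), each such set has $|I|\le|J|$. So $\mathcal I_J$ is closed under symmetric difference, and $I\mapsto A_I$ is injective on it. Call $x\in\mathbb F_2^J$ *admissible* if
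$$\langle A_I,x\rangle=\sum_{i\in I}\delta_i\qquad\text{for all }I\in\mathcal I_J.$$

The empty vector is admissible, as is every restriction of an admissible vector. An admissible $x$ also extends to any $J'\supseteq J$ of size at most $\alpha h/2$. Indeed, $x$ defines a linear functional on $\mathbb F_2^J$, and the displayed constraints define one on $\{A_I:I\in\mathcal I_{J'}\}$. They agree on the intersection $\{A_I:I\in\mathcal I_J\}$, so they have a common extension to $\mathbb F_2^{J'}$.

The *scope* of a variable type $j$ is $\{j\}$, and that of an equation type $i$ is $\operatorname{supp}A_i$. Other types have empty scope. A vector $x$ translates $(j,a)$ to $(j,a+x_j)$ and $(i,y)$ to $(i,y+x|_{\operatorname{supp}A_i})$, and fixes all other vertices.

Call a position with at most $4m$ pebble pairs *good* if it is given by one admissible translation on the union of their scopes. That union has size at most $20m\le\alpha h/2$. Admissibility for $I=\{i\}$ ensures that translated equation vertices exist in $G(Y,s')$.

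Good positions are partial isomorphisms, because translation preserves vault adjacency and all other adjacency depends only on types. They stay good when pebbles are removed. With fewer than $4m$ pebble pairs placed, Duplicator extends $x$ to each type's scope separately and translates that type. This gives a bijection under which every next position is good.

Using these bijections $|W|$ times gives a bijection between the tuples of $|W|$ distinct vertices in the two graphs. Couple the labelings so that the tuples labeled by $W$ correspond, and assign the remaining labels uniformly. Keep these pebbles fixed. Since $2m+k+1\le4m$, Duplicator wins with $k+1$ further pebble pairs. Identical overwrites inside $W$ preserve all the partial isomorphisms involved, which proves the claim. ∎

### C.2 Proofs in Section 4.2

**Proof of Theorem 4.3(1).** Let $k\le m$. Let $t^*$ be the largest time by which at most $2m$ vertices have been touched. This depends only on the instruction list.

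Condition on $t^*=t$. Write $\mathsf P_{\sigma,t}$ for the resulting law under $\mu_\sigma$, and $\bar{\mathsf P}_t$ for its average over uniform $\sigma$. For a $k$-generator $\mathsf Q$ with kernels $Q_i$, consider
$$C_t(\mathsf Q)=\mathbb E\Big[-\sum_{i=1}^t\log Q_i(X_{i-1}\mid X_i)\Big].$$
Each summand is determined by the multiset of views of $X_i$, the view of the overwritten pair, and that pair's previous symbol. Apply Lemma 4.2 for fixed $Y$ and a fixed list. It shows that $C_t(\mathsf Q)$ is the same under every $\mathsf P_{\sigma,t}$, and hence under $\bar{\mathsf P}_t$. Gibbs' inequality gives
$$C_t(\mathsf Q)\ge H_{\bar{\mathsf P}_t}(X_{<t}\mid X_t).$$
By marginalization and the chain rule,
$$\mathrm{KL}(\mathsf P_{\sigma,t}\|\mathsf Q)\ge C_t(\mathsf Q)-H_{\mathsf P_{\sigma,t}}(X_{<t}\mid X_t)\ge\Delta_{\sigma,t},$$
where
$$\Delta_{\sigma,t}=H_{\bar{\mathsf P}_t}(X_{<t}\mid X_t)-H_{\mathsf P_{\sigma,t}}(X_{<t}\mid X_t)$$
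does not depend on $\mathsf Q$. Since $X_0$ determines $\sigma$,
$$\mathbb E_\sigma\Delta_{\sigma,t}=I(\sigma;X_{<t}\mid X_t)=H(\sigma\mid X_t).$$

Let $B$ count the blocks containing a pair overwritten by time $t^*$. When $\sigma$ is uniform, $Y$ and $s$ are independent and uniform, and $\sigma=s+r(Y)$. Condition further on the list, the labeling, $s$, and the payload bits not overwritten by time $t$. These determine $X_t$, while $B$ coordinates of $\sigma$ remain independent fair bits. Thus
$$H(\sigma\mid X_t)\ge\mathbb E[B\mid t^*=t]\log2.$$

With probability at least $1/2$, at least $2m-1$ vertices are touched by time $t^*$. For each such vertex $u$, fix an overwritten pair $uw$. The labeling is independent of the list. So with probability at least $h^2/n^2$, the vertex $u$ is among the first $h$ payload vertices and $w$ is among the last $h$. Different such $u$ give different blocks. Hence
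$$\mathbb EB\ge\frac{2m-1}2\cdot\frac{h^2}{n^2}=\Omega(n).$$

Choose $\sigma$ with $\mathbb E\Delta_{\sigma,t^*}\ge\mathbb EB\log2$, and let $\mathsf P_\sigma$ be its unconditioned law. For every $\mathsf Q$,
$$\mathrm{KL}(\mathsf P_\sigma\|\mathsf Q)=\mathbb E\,\mathrm{KL}(\mathsf P_{\sigma,t^*}\|\mathsf Q)-I(t^*;X_0,\dots,X_T)\ge\Omega(n)-\log(T+1).$$
A small enough $c$ finishes the proof. ∎

**Proof of Theorem 4.3(2).** Run the teacher on the edgeless graph and record only the masks. Replace this sequence by the Markov chain with the same one-step conditional laws. Use it to mask $G$, independently of $G$.

The resulting law $\mathsf P$ is invariant and Markov in the generating direction. Its kernel chooses a pair according to the mask chain, and draws the value from its posterior given the state. At working masks, this kernel is determined by 1-views, by Lemma 3.2. At closing masks, the choice of pair is determined by 1-views, as in the proof of Theorem 3.3.

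Use the exact kernel, except that the last $n-2$ values are drawn by fair coins. Each coin adds at most $\log2$ to the gap. ∎

### C.3 Proofs in Section 4.3

**Proof of Theorem 4.4.** Let $k\le m$, and call a graph *valid* if it lies in the support of $\mu_0$. Here $X_j$ has $j$ masks.

*Late payload values are fair coins.* Let $j\le m$, and let $e_j$ be the $j$-th pair masked by the corruption. By Lemma 4.1(2), $e_j$ is a payload pair exactly when both endpoints have at least $n/2$ revealed edges in $X_j$. Its view determines whether this holds.

By Lemma 4.2, the joint law of this view and $X_0(e_j)$ is unchanged if we replace $G(Y,r(Y))$ by $G(Y,0)$. After that replacement, a masked payload value is a fair bit independent of the state. So the trained model uses a fair coin for every payload pair in every state that has at most $m$ masks and a valid completion.

*The typing is fixed early.* We now follow the generator. Put $j_0=\lfloor\varepsilon N/2\rfloor$. The mask $M$ of $X_{j_0}$ is a uniform $j_0$-subset of the pairs. Except with probability $e^{-\Omega(n)}$, it has both of the following properties.

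- Its maximum degree is at most $\varepsilon n$.
- Under every typing, it contains at least $\varepsilon h^2/4$ of the $h^2$ block pairs.

Both follow from hypergeometric tail bounds. For the second, the failure probability is $e^{-\Omega(n^2)}$ for each of at most $n!$ typings.

Fix such an $X_{j_0}$. If it has no valid completion, the output is invalid. Otherwise, Lemma 4.1(3) gives a typing shared by all its valid completions.

*Counting completions.* Under this typing, suppose that the mask of $X_m$ contains $a$ payload pairs and $\lambda$ vault pairs, and meets $\rho$ blocks. The typing fixes the value of every other masked pair. Each assignment to the vault pairs allows at most one $s$, and then at most $2^{a-\rho}$ payload assignments satisfy $r(Y)=s$.

So there are at most $2^{\lambda+a-\rho}$ valid completions. By the first step, each is produced with probability at most $2^{-a}$. Therefore
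$$\Pr(\text{valid}\mid X_m)\le2^{\lambda-\rho}.$$

*Averaging over the last masks.* Given $X_{j_0}$, the mask of $X_m$ is a uniform $m$-subset of $M$. Draw its elements one at a time. The blocks already met contain at most $mh\le\varepsilon h^2/8$ pairs. So each draw meets a new block with conditional probability at least
$$\frac{\varepsilon h^2}{8j_0}\ge\gamma:=\frac{h^2}{4N}=\Omega(1).$$
It is a vault pair with conditional probability at most $320h/(j_0-m)=O(1/n)$. Hence
$$\mathbb E\,2^{\lambda-\rho}\le\big(1-\gamma/2+O(1/n)\big)^m=e^{-\Omega(n)}.\qquad∎$$

**Proof of Proposition 4.5.** Pick a uniform masked pair. Use the true posterior if all vertex colors are distinct, and a fair coin otherwise. This is a 1-generator, because with distinct colors a view determines the state and the pair up to isomorphism. Each coin costs at most $\log2$.

We show that, for a large constant $C$ and $C\log n/n\le p\le1/2$, color refinement separates two fixed vertices of the random graph $\mathcal G(n,p)$ except with probability $O(n^{-7})$. Results of this kind are known [4, 7]; we include a proof to obtain this error bound.

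This suffices. A uniform $j$-pair mask is $\mathcal G(n,j/N)$ conditioned on an event of probability at least $1/(N+1)$, and complementation handles $j>N/2$. So outside the first and last $O(n\log n)$ steps, the expected number of coins is $o(1)$.

Put $d=np$. We use the following observation.

$(\ast)$ Take at least $d/8$ independent variables, each a constant plus $\mathrm{Bin}(n',p)$ with $n'\ge n/3$. Their multiset equals any prescribed multiset with probability $2^{-\Omega(\sqrt d)}$.

Indeed, their atoms are $O(d^{-1/2})$. Condition on all but $a=\Theta(\sqrt d)$ variables, with $a$ small enough that each atom is at most $1/(2a)$. Each remaining variable must land in a prescribed set of at most $a$ values, which has probability at most $1/2$.

Fix $u,v$ and expose their pairs. Let $U$ and $V$ contain the other vertices adjacent only to $u$ and only to $v$, respectively, and let $R$ contain the remaining ones. Except with probability $e^{-\Omega(d)}$, we have $d/4\le|U|,|V|\le2d$ and $|R|\ge n/3$. If $u,v$ have equal colors, then $U$ and $V$ have equal color multisets in every round.

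If $d\ge\log^3n$, expose everything except the pairs between $U$ and $R$. The degrees in $V$ are now fixed. Applying $(\ast)$ to the degrees in $U$ gives the claim.

If $d<\log^3n$, expose all pairs meeting $U\cup V$. For $w\in U$, let $R_w$ contain its neighbors in $R$ that have no other neighbor in $U\cup V$. Let $Z$ consist of $U$, $V$, and all their neighbors. Except with probability $O(d)e^{-\Omega(d)}$, every $|R_w|\ge d/8$ and $|Z|\le n/2$.

Expose everything except the pairs between $\bigcup_wR_w$ and $[n]\setminus Z$. For each vertex of $V$, the multiset of its neighbors' degrees is now fixed. For the vertices of $U$, these multisets are independent, with atoms $2^{-\Omega(\sqrt d)}\le1/(4d)$ by $(\ast)$. Each must equal one of at most $2d$ fixed multisets. This has probability at most $2^{-d/4}$, which proves the claim for large $C$. ∎
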